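\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bias}{\mathrm{Bias}}

\title{Exact post-training bias removal \\ with shallow tree corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
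We ask how deep the trees appended to a trained tree ensemble must be for its scores to have exactly the same distribution in two protected groups, when no tree may read the protected attribute. For continuous features and rational leaf values, we determine the least depth. The first moment in which the groups differ is the only obstruction: if trees of a given depth can change that gap at all, then finitely many of them remove the bias at every threshold. In particular, decision stumps suffice for every ensemble, however deep, as soon as one feature is not independent of the protected attribute. We bound the size of this additive correction, optimally in the worst case up to a constant factor, while leaving the Shapley values of all other features almost unchanged. For trees that are too shallow, we find the exact asymptotics of the remaining Wasserstein bias.
\end{abstract}

\smallskip
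\textbf{Keywords.} Statistical parity, post-processing, tree ensembles, additive models, positive polynomials.

\vspace{5pt}
\textbf{AMS subject classification.} 68T01, 60E10, 14P05, 49Q22.

\section{Introduction}

A lender who finds that a trained score is distributed differently in two protected groups may prefer amending the model to replacing it. The amendment cannot use the protected attribute, and it should be simple enough for the resulting decisions to be explained. It is not clear that these requirements are compatible with fairness, because the bias may be carried by interactions that a simple amendment cannot represent.

Earlier methods differ in what they are allowed to change. When the protected attribute is available for prediction, the best exactly fair regressor transports the scores of each group to a Wasserstein barycenter \cite{Chzhen,LeGouic}. For two groups without access to the attribute, it is characterized in \cite{Divol}, and \cite{Lince} extends the characterization to relaxed constraints. These results optimize over all measurable functions and give no control on the structure of the adjustment.

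Other methods prescribe a structure and penalize the bias. A Wasserstein penalty is used to train logistic models in \cite{Jiang} and boosted trees in \cite{Shilova}, while \cite{Tifrea} learns a separate module that is added to a frozen model. They do not guarantee equal distributions. Exact equality of the group means, with the least individual error, is studied in \cite{ElMhamdi}.

The work closest to ours is that of Franks, Miroshnikov and Kotsiopoulos \cite{FMK}. Given a trained model $f$, typically a boosted ensemble, they trace the bias-performance frontier of the family $f-\theta\cdot w$, where the encoders $w$ are explainable functions, such as functions of one feature or individual trees. They compare encoder families experimentally and relate the outcome to the number of free parameters. Their construction suggests a question that, to our knowledge, has not been posed: \emph{how simple can the encoders be if the frontier is to reach zero bias?} Specifically, we look for a correction $g$ with the following properties:
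\begin{itemize}
\item[$(i)$] \textsc{Exact parity.} The law of $f(X)-g(X)$ is the same in both groups.
\item[$(ii)$] \textsc{Blindness.} The correction is a deterministic function of the features.
\item[$(iii)$] \textsc{Bounded depth.} The correction is a finite sum of trees of depth at most $k$.
\end{itemize}
If $k$ is the depth of $f$, one can take $g=f$. The question concerns smaller $k$, and above all $k=1$, where $g$ is an additive model. Note that counting parameters does not settle it, since each new tree creates new score values and hence new equations.

To state the answer, let $\sigma$ be the difference of the feature distributions of the two groups, and let $m$ be the order of the first moment of $f(X)$ in which the groups differ. For $j<m$, let $r_j$ be the least number of features on which the signed measure $f^j\sigma$ has a nonzero marginal. Theorem \ref{thm:main} shows that $(i)$--$(iii)$ can be met if and only if
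\begin{equation}\label{eq:kstar}
k\ \ge\ k_*:=\min_{0\le j<m}\Big\lceil \frac{r_j}{m-j}\Big\rceil .
\end{equation}
If one feature has different laws in the two groups, then $r_0=1$, and so $k_*=1$ for every ensemble. When these laws are at total variation distance $\delta$, Theorem \ref{thm:size} gives a stump correction whose $L^2$ norm is of order $(\max f-\min f)/\delta$, regardless of the number of features and of the size and depth of the ensemble. For $k<k_*$, Theorem \ref{thm:decay} shows that the least Wasserstein bias attainable with $|g|\le R$ is asymptotic to an explicit multiple of $R^{1-m}$.

The proof turns parity into one multi-affine equation for probability generating polynomials in a variable $t$. \emph{Linear} equations in polynomials with nonnegative coefficients obey the local-global principles of Einsiedler, Mouat and Tuncel \cite{EMT} and Dong \cite{Dong}, which require a sign condition at every $t>0$. Our main step is to show that, for the multi-affine equation of a tree ensemble, only the behavior at $t=1$ matters. The other ingredients have known origins. We use P\'olya's theorem as in \cite{Dong}. We approximate continuous solutions by rational ones, an elementary instance of the ideas in \cite{BK,BW}. We make signed measures positive by convolution, as in \cite{RS,PST}. Finally, we eliminate randomization in the manner of \cite{DWW}, using \cite{SW}.

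\vspace{5pt}
\noindent{\bf Structure of the paper.} Section \ref{sec:prelim} fixes the notation and defines the critical depth. Section \ref{sec:main} states the results. Section \ref{sec:examples} works out synthetic data models and shows why the hypotheses are needed. The appendix contains the auxiliary lemmas and the proofs of the theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and hypotheses}

Let $X=(X_1,\dots,X_n)$ be the features and $G\in\{0,1\}$ the protected attribute, both of whose values have positive probability. Set $\sigma:=P_{X|G=0}-P_{X|G=1}$. A Borel model $f$ is \emph{fair} if $f(X)$ is independent of $G$, that is, if $f_\#\sigma=0$. The Wasserstein model bias \cite{MKFR} is
\[
\Bias_{W_1}(f|X,G):=W_1\big(P_{f(X)|G=0},P_{f(X)|G=1}\big)=\int_\RR|F_0(t)-F_1(t)|\,dt,
\]
where $F_0,F_1$ are the two score CDFs. A fair raw score remains fair after any link function is applied. It also has zero bias in each metric $\int c(F_0,F_1)\,d\mu$ of \cite{FMK} whose cost vanishes on the diagonal.

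Throughout, the trained model $f$ is bounded and not fair. We use two hypotheses:
\begin{itemize}
\item[(H1)] Each $X_i$ has an atomless law. The dependence between the features is arbitrary.
\item[(H2)] The model $f$ is a finite sum of decision trees with splits $\{x_i\le\tau\}$ and rational leaf values.
\end{itemize}
Leaf values stored in floating point are rational.

\subsection{Corrections by trees of bounded depth}

\begin{definition}
A $k$-cell is a finite Boolean combination of splits that together involve at most $k$ features. We denote by $\cT_k$ the linear span of the indicators of $k$-cells, $k\ge1$.
\end{definition}

The indicator of a $k$-cell is a linear combination of products of at most $k$ split indicators. Hence $\cT_k$ is the space of finite ensembles of trees of depth at most $k$, and $f-\cT_k$ is the union of the families of \cite{FMK} with such trees as encoders. The elements of $\cT_1$ are the sums of stumps, that is, the additive models $g=\sum_i g_i(x_i)$ with step functions $g_i$. Subtracting such a model lowers the marginal Shapley value of feature $i$ by $g_i(x_i)-\E[g_i(X_i)]$.

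\subsection{Moment gaps and the critical depth}

\begin{definition}
The moment gaps of $f$ are $\Delta_p(f):=\int f^p\,d\sigma$. Let $m$ be the least $p$ with $\Delta_p(f)\neq0$. For $0\le j<m$, let $r_j$ be the least size of a set $S\subseteq\{1,\dots,n\}$ such that the marginal of $f^j\sigma$ on $x_S$ is nonzero. The critical depth $k_*$ is given by \eqref{eq:kstar}.
\end{definition}

The number $m$ exists because compactly supported laws are determined by their moments. For $j<m$, the measure $f^j\sigma$ has total mass zero, and it is nonzero because it integrates $f^{m-j}$ to $\Delta_m(f)$. Thus $1\le r_j\le n$. In particular, $r_0$ is the least number of features that are jointly dependent on $G$.

\section{Exact bias mitigation via tree corrections}\label{sec:main}

\subsection{The least depth of a fair correction}

\begin{theorem}\label{thm:main}
Suppose (H1) and (H2) hold.
\begin{itemize}
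\item[$(i)$] If $k\ge k_*$, there is $g\in\cT_k$ such that $f-g$ is fair.
\item[$(ii)$] If $k<k_*$ and $g=\sum_{|S|\le k}g_S(x_S)$ with arbitrary $g_S\in L^m(P_X)$, then $\Delta_p(f-g)=\Delta_p(f)$ for all $p\le m$. In particular, $f-g$ is not fair. This part needs neither hypothesis.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{corollary}
Under (H1) and (H2), each of the following implies that $f-g$ is fair for some $g\in\cT_k$:
\begin{itemize}
\item[$(a)$] some set of at most $k$ features is not independent of $G$;
\item[$(b)$] some correction in $\cT_k$ changes the gap $\Delta_m$;
\item[$(c)$] some correction in $\cT_k$ equalizes the first $\lceil r_0/k\rceil-1$ moments of the two groups.
\end{itemize}
Conditions $(b)$ and $(c)$ are also necessary.
\end{corollary}
\begin{proof}
If $k<k_*$, then $km<r_0$, and no correction in $\cT_k$ changes $\Delta_m$. Since $m\le\lceil r_0/k\rceil-1$, all three conditions fail. Conversely, a correction that makes the model fair satisfies $(b)$ and $(c)$.
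\end{proof}

\subsection{Size of the correction}

\begin{theorem}\label{thm:size}
Suppose (H1) and (H2) hold. Let $L:=\max f-\min f$, and suppose that
\[
\delta:=\sup_{A}\big|\PP(X_1\in A\,|\,G=0)-\PP(X_1\in A\,|\,G=1)\big|>0 .
\]
Then, for every $\eps>0$, there is $g=\sum_i g_i(x_i)\in\cT_1$ such that $f-g$ is fair and
\[
\|g_1\|_{L^2(P_X)}\le\frac{15L}{\delta},\qquad \|g_i\|_{L^2(P_X)}\le\eps\quad(i\ge2).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:size}.
\end{proof}

Thus the marginal Shapley values of all features but one move by at most $\eps$ in $L^2$. In general one cannot take $\eps=0$; see Example \ref{ex:four}. In Example \ref{ex:lower}, equalizing the means alone forces $\|g_1\|_{L^2}\ge L/(4\delta)$. In the worst case, therefore, matching the entire distribution requires a correction of the same order as matching the means.

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:size} concern the population distribution. They do not bound the number of appended trees, and the correction they produce need not minimize the loss. It also treats nearby feature values differently, much as a lottery would. Example \ref{ex:lower} shows that every fair additive correction may be much larger than the model itself, so the existence of a zero-bias endpoint does not make that endpoint accurate.
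\end{remark}

\subsection{Residual bias below the critical depth}

For $R>0$, set $b_k(R):=\inf\{\Bias_{W_1}(f-g|X,G): g\in\cT_k,\ \sup|g|\le R\}$.

\begin{theorem}\label{thm:decay}
Suppose (H1) and (H2) hold and $k<k_*$. Then
\[
\lim_{R\to\infty}R^{m-1}\,b_k(R)=\frac{\max(1,2^{m-2})}{m}\,|\Delta_m(f)| .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:decay}.
\end{proof}

The low-bias end of the family $f-\cT_k$ therefore takes one of three forms. If $k\ge k_*$, zero bias is attained. If $k<k_*$ and $m\ge2$, it is approached, but only by corrections whose size diverges. If $k<k_*$ and $m=1$, the infimum of the bias equals the gap $|\Delta_1(f)|$ between the means.

\subsection{General models}

The same critical depth governs every bounded model, provided that one random term is allowed.

\begin{theorem}\label{thm:general}
Let $f$ be a bounded Borel model, with no assumption on the law of $X$, and let $k\ge k_*$. Then there are $h\in\cT_k$, a $k$-cell $E$, and random variables $\xi^0,\xi^1$ with exponential tails, independent of $(X,G)$, such that
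\[
f(X)-h(X)+\xi^1\one_E(X)+\xi^0\one_{E^c}(X)
\]
is independent of $G$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

For $k<k_*$, randomization with finite $m$-th moments does not help, since Theorem \ref{thm:main}$(ii)$ applies conditionally on the random seed.

\section{Examples}\label{sec:examples}

We write $Q_{ab}:=(a,a+1]\times(b,b+1]$ for $a,b\in\{0,1\}$, and $e_i:=\operatorname{sgn}(x_i)$.

\subsection{Synthetic data models}

\begin{example}[Four stumps]\label{ex:four}
Consider the data model
\begin{equation}\tag{M1}
X|G=0\sim\tfrac16\,\mathcal U_{Q_{00}}+\tfrac56\,\mathcal U_{Q_{11}},\qquad
X|G=1\sim\tfrac12\,\mathcal U_{Q_{01}}+\tfrac12\,\mathcal U_{Q_{10}},\qquad
f=\one_{Q_{00}\cup Q_{11}},
\end{equation}
where $\mathcal U$ denotes a uniform law. Here $f(X)=1-G$, so the model separates the groups perfectly. Let
\[
g(x)=-2\cdot\one_{\{x_1\le5/6\}}+\one_{\{x_1>1\}}-\one_{\{x_2>1\}}+2\cdot\one_{\{x_2>4/3\}} .
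\]
In both groups, $f-g$ takes the values $-1,1,3$ with probabilities $\frac{20}{36},\frac{11}{36},\frac{5}{36}$. No bounded function of a single feature achieves parity: the two laws of that feature have the same null sets, so the essential suprema of the corrected scores differ by one.
\end{example}

\begin{example}[Sharpness of Theorem \ref{thm:size}]\label{ex:lower}
Let $0<\delta\le\frac12$, and consider
\begin{equation}\tag{M2}
G\sim\mathrm{Bernoulli}(\tfrac12),\qquad
P_{X|G}=\big(1+(-1)^G(\tfrac12e_1e_2+\delta e_1)\big)\,\mathcal U_{[-1,1]^2},\qquad f=e_1e_2 .
\end{equation}
Then $L=2$, and the laws of $X_1$ are at distance $\delta$. For additive $g$ we have $\Delta_1(f-g)=1-2\delta\,\E[g_1e_1]$. Hence equal means force $\|g_1\|_{L^2}\ge1/(2\delta)=L/(4\delta)$.
\end{example}

\begin{example}[All pairs $(m,k_*)$ occur]
Let $n=md$, let $X\sim\mathcal U_{[-1,1]^n}$, and let $G=0$ exactly when $\prod_ie_i=1$. Divide the features into $m$ blocks of size $d$. Let $\chi_b$ be the product of the signs in block $b$, and set $f=\chi_1+\dots+\chi_m$. Since $\sigma=2\chi_1\cdots\chi_m\,P_X$, the first nonzero gap is $\Delta_m=2\,m!$. Moreover, $r_j=d(m-j)$, so $k_*=d$.
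\end{example}

\subsection{Role of the hypotheses}

\begin{example}[Tree structure]
Let $O\subset(-1,1)$ be open and dense, with $|O\cap(-1,0)|\ne|O\cap(0,1)|$. Let $X\sim\mathcal U_{[0,1]^2}$ and $G=f(X)=\one_O(X_1-X_2)$. Then $X_1$ depends on $G$, so $k_*=1$. If $A_1,A_2\subset[0,1]$ have positive measure, the function $\one_{A_1}*\one_{-A_2}$ is continuous and nonzero, and so it has a positive integral over $O$. Thus group $1$ charges $A_1\times A_2$. For bounded $g_1,g_2$, the essential supremum of $f-g_1-g_2$ is therefore $1-\sum_i\operatorname{ess\,inf}g_i$ in group $1$, and it is smaller by at least one in group $0$. No bounded additive correction achieves parity.
\end{example}

\begin{example}[Rational leaf values]
Let $X\sim\mathcal U_{[-1,1]^2}$, and let $G=0$ exactly when $e_1e_2=1$. Let $f=f_1-\sqrt2f_2$, where $f_1$ and $f_2$ are the indicators of $(0,1]^2$ and $(0,1]\times(0,1/\sqrt2]$. Then $m=r_0=2$, so $k_*=1$. Suppose $f-g$ is fair with $g\in\cT_1$, and take a $\mathbb Q$-linear map $\chi:\RR\to\RR$ with $\chi(1)=1$ and $\chi(\sqrt2)=0$. Since $f-g$ has finite range, $\chi\circ(f-g)=f_1-\chi\circ g$ is fair. But $\chi\circ g$ is additive, so this model has mean gap $\frac12$, a contradiction.
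\end{example}

\begin{example}[Two groups]
Take three groups with feature laws $\mathcal U_{Q_{01}}$, $\mathcal U_{Q_{10}}$ and $\frac23\mathcal U_{Q_{00}}+\frac13\mathcal U_{Q_{11}}$, and let $f=\one_{Q_{11}}$. For a bounded additive $g$, put $s_i(t)=\int_1^2t^{-g_i(x)}dx\big/\int_0^1t^{-g_i(x)}dx$. Parity requires
\[
s_1=s_2=\tfrac23+\tfrac13\,t\,s_1s_2\qquad\text{for all }t>0,
\]
which has no real solution for $t>9/8$. On the other hand, $s(t)=(3-\sqrt{9-8t})/(2t)$ solves the system for $t\le1$ and generates a law on the nonnegative integers with an exponential tail. Letting $-g_i$ vanish on $(0,1]$ and have this law on $(1,2]$ achieves parity. With three groups, then, finitely many stumps can fail although no moment stands in the way.
\end{example}

\appendix
\section*{Appendix}

\section{Corrections and generating functions}

We call a real rational function of $t$ \emph{positive} if it is finite and positive on $(0,\infty)$. Such a function is a ratio of two positive polynomials. Laurent polynomials are identified with their coefficient sequences. We use two published results.

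\begin{itemize}
\item[(P)] (P\'olya; see \cite[Theorem 56]{HLP}.) If $c$ is a positive Laurent polynomial, then $(1+t)^Kc(t)$ has nonnegative coefficients for all large $K$. This is the two-variable case of the theorem, applied after removing a power of $t$ and homogenizing.
\item[(SW)] (Stromquist and Woodall \cite{SW}.) Given finitely many atomless probability measures on an interval and $\alpha\in[0,1]$, some finite union of intervals has measure $\alpha$ under each of them.
\end{itemize}

\begin{lemma}\label{lem:seed}
Suppose (H1) holds. Let $V$ be a Borel map on $\RR^n$ with finite range, $\pi$ a law on a finite set, and $i\le n$. There is a step function $\xi$ such that $\xi(X_i)$ has law $\pi$ and is independent of $(G,V(X))$.
\end{lemma}
\begin{proof}
The conditional laws of $X_i$ given the values of $(G,V(X))$ of positive probability are atomless and finite in number. Identify $\RR$ with $(0,1)$ and apply (SW) to obtain the first level set of $\xi$. Then condition these laws on its complement and repeat.
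\end{proof}

Given a bounded integer-valued model $f$ and $k$-cells $E_1,\dots,E_N$, define
\begin{equation}\label{eq:Phi}
\Phi(t,s):=\int t^{f}\prod_{i=1}^Ns_i^{\one_{E_i}}\,d\sigma=\sum_{S\subseteq\{1,\dots,N\}}c_S(t)\prod_{i\in S}(s_i-1),
\qquad c_S(t):=\int_{\bigcap_{i\in S}E_i}t^f\,d\sigma .
\end{equation}

\begin{lemma}\label{lem:realize}
Suppose (H1) holds. Let $p_i^0,p_i^1$, $i\le N$, be generating functions of finitely supported laws on $\ZZ$ with $\Phi(t,p_1^1/p_1^0,\dots,p_N^1/p_N^0)\equiv0$. Then $f-g$ is fair for some $g=\sum_ig^{(i)}\in\cT_k$. Each $g^{(i)}$ depends only on the features of $E_i$, and $-g^{(i)}(X)$ has conditional law $p_i^1$ on $E_i$ and $p_i^0$ on $E_i^c$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:seed}, choose successively pairs $\xi_i=(\xi_i^0,\xi_i^1)$ of step functions of one feature of $E_i$, with laws $p_i^0,p_i^1$, such that $\xi_i$ is independent of $(G,f,\one_{E_1},\dots,\one_{E_N},\xi_1,\dots,\xi_{i-1})$. Set $g^{(i)}=-\xi_i^1\one_{E_i}-\xi_i^0\one_{E_i^c}$. By independence, $\int t^{f-g}d\sigma=\Phi(t,p^1/p^0)\prod_ip_i^0=0$ for all $t>0$. Hence $(f-g)_\#\sigma=0$.
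\end{proof}

The condition $k\ge k_*$ enters only through the next lemma.

\begin{lemma}\label{lem:reduce}
Let $f$ be bounded and $k\ge k_*$. There are an integer $\nu\ge1$, an integer-valued $h\in\cT_k$ and a $k$-cell $E_1$ such that $\tilde f=f-h$ satisfies
\begin{itemize}
\item[$(a)$] $\int\tilde f^{\,j}\one_{C_1}\cdots\one_{C_\ell}\,d\sigma=0$ for all $k$-cells $C_i$ and all $j,\ell\ge0$ with $j+\ell<\nu$;
\item[$(b)$] $\int_{E_1}\tilde f^{\,\nu-1}d\sigma\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\nu$ be the least value of $j+\ell$, with $\ell\ge1$, for which some $k$-cells satisfy
\begin{equation}\label{eq:mixed}
\int f^j\one_{E_1}\cdots\one_{E_\ell}\,d\sigma\neq0 .
\end{equation}
Since $k\ge k_*$, some $j<m$ has $r_j\le k(m-j)$. Orthants determine signed measures, so $f^j\sigma$ gives nonzero mass to an orthant in $r_j$ features. This orthant is an intersection of $m-j$ $k$-cells, and hence $\nu\le m$. It follows that $f$ itself satisfies $(a)$: for $\ell\ge1$ by minimality, and for $\ell=0$ because $j<m$. Expanding powers shows that $f-h$ then satisfies $(a)$ for every $h\in\cT_k$.

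Fix an instance of \eqref{eq:mixed} with $j+\ell=\nu$, and let $h=\sum_{i=2}^\ell\theta_i\one_{E_i}$. The integral in $(b)$ is a polynomial in $\theta$. Its coefficient of $\theta_2\cdots\theta_\ell$ is $(-1)^{\ell-1}(\nu-1)!/j!$ times the integral in \eqref{eq:mixed}. The polynomial is therefore nonzero at some integer point.
\end{proof}

\begin{lemma}\label{lem:truncate}
Let $\lambda>1$, and let $\rho$ be a law on $\ZZ$ with $\rho_l=C\lambda^{-|l|}$ for $l\neq0$, where $C>0$. Set $\rho^{(K)}_l=\rho_l\binom{2K}{K+l}/\binom{2K}{K}$. Let $c$ be a positive Laurent polynomial with $\rho*c>0$ on $\ZZ$. Then the finitely supported sequence $\rho^{(K)}*c$ is nonnegative for large $K$, and its moments converge to those of $\rho*c$.
\end{lemma}
\begin{proof}
We have $0\le\rho^{(K)}\le\rho$ and $\rho^{(K)}\to\rho$ pointwise, which gives the convergence of moments. Let $c$ be supported in $[-d,d]$. The entries with $|l|\le d$ are eventually positive by convergence. For $l>d$, the entry $(\rho^{(K)}*c)_l$ is a positive multiple of $\sum_jc_j\lambda^j\binom{2K}{K+l-j}$. This is the coefficient of $t^{K+l}$ in $(1+t)^{2K}c(\lambda t)$, so (P) applies. For $l<-d$, use $c(t/\lambda)$.
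\end{proof}

\section{On multi-affine equations}

A polynomial is \emph{multi-affine} if it has degree at most one in each variable. A zero is \emph{regular} if the gradient there is nonzero. Let $I$ be a compact interval, and let $H(z,y)$ be multi-affine in $y\in\RR^N$ with coefficients continuous in $z\in I$. A \emph{branch} of $H$ is a continuous map $y:I\to\RR^N$ such that each $y(z)$ is a regular zero of $H(z,\cdot)$. Distances between functions on $I$ are uniform.

\begin{lemma}\label{lem:stable}
Let $y$ be a branch of $H$ and $\eps>0$. If the coefficients of $\tilde H$ are close enough to those of $H$, and a continuous map $p$ is close enough to $y$, then $\tilde H$ has a branch $\tilde y$ within $\eps$ of $y$ with $\tilde y(z)=p(z)$ whenever $\tilde H(z,p(z))=0$. If $\tilde H$ and $p$ are real analytic, so is $\tilde y$.
\end{lemma}
\begin{proof}
Choose a polynomial map $v$ with $v(z)\cdot\nabla_yH(z,y(z))\ge2$ on $I$, and fix a small $\tau_0>0$. For $\tilde H$ and $p$ close enough, the function $\tau\mapsto\tilde H(z,p(z)+\tau v(z))$ has derivative at least $1$ on $[-\tau_0,\tau_0]$ and absolute value less than $\tau_0$ at $0$. It thus has a unique zero $\tau(z)$ in this interval, and the zero is interior. Set $\tilde y=p+\tau v$. Continuity and analyticity follow from the implicit function theorem.
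\end{proof}

\begin{lemma}\label{lem:rational}
Suppose the coefficients of $H$ are rational functions without poles on $I$. Then every branch is a uniform limit of rational maps $\tilde y$ without poles on $I$ that satisfy $H(z,\tilde y(z))\equiv0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:stable} with a polynomial $p$, we may assume that the branch $y$ is analytic. Some partial derivative, say the first, is not identically zero along $y$. Write $y=(y_1,y')$ and $H=y_1B(z,y')-A(z,y')$. Then $B(z,y'(z))=q(z)b(z)$, where $q$ is a nonzero polynomial with all its roots in $I$, and $b$ is continuous and nowhere zero. Also, $A(z,y'(z))=qby_1$.

By Hermite interpolation at the roots of $q$, we have $y'=e+qw$ with $e$ polynomial and $w$ continuous. Take a polynomial $\tilde w$ within $\eta\le1$ of $w$, and set $\tilde y'=e+q\tilde w$. Then
\[
|B(z,\tilde y')-qb|+|A(z,\tilde y')-qby_1|\le C\eta|q|\quad\text{on }I .
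\]
For small $\eta$, the rational function $\tilde y_1=A(z,\tilde y')/B(z,\tilde y')$ is therefore within $O(\eta)$ of $y_1$ off the roots of $q$. Being bounded, it has no pole on $I$.
\end{proof}

Call $\Phi$ \emph{admissible} if $\Phi(t,s)=\sum_{u\in\{0,1\}^N}\sigma_ut^{f_u}s^u$ with $\sigma_u\in\RR$ and $f_u\in\ZZ$. The function \eqref{eq:Phi} is admissible whenever the sets $E_i$ include all the splits of $f$. This is where the tree structure is used. For $a\in\ZZ^N$, write $t^ay=(t^{a_i}y_i)_i$. We regard $[t_0,\infty]$ as a compact interval in the variable $1/t$.

\begin{lemma}[\bf continuation to infinity]\label{lem:escape}
Let $\Phi$ be admissible, let $t_0>0$, and let $b\in(0,\infty)^N$ be a regular zero of $\Phi(t_0,\cdot)$. There are $a\in\ZZ^N$ and $d\in\ZZ$ such that $t^{-d}\Phi(t,t^ay)$ has continuous coefficients on $[t_0,\infty]$ and a branch $y:[t_0,\infty]\to(0,\infty)^N$ with $t_0^ay(t_0)=b$.
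\end{lemma}
\begin{proof}
When the conclusion holds, we say that $b$ \emph{escapes} along $s(t)=t^ay(t)$. We use induction on $N$. For $N=1$, both coefficients are nonzero and $s(t)=-(\sigma_0/\sigma_1)t^{f_0-f_1}$, so we take $a=f_0-f_1$ and $d=f_0$. Let $N\ge2$.

\emph{Step 1: inversion.} Replacing $\Phi$ by $s_i\Phi(t,\dots,1/s_i,\dots)$ and $b_i$ by $1/b_i$ preserves admissibility, regularity and escape. The data $(a_i,d,y_i)$ become $(-a_i,d-a_i,1/y_i)$.

\emph{Step 2: paths.} Suppose a path $\Gamma:[0,1]\to(0,\infty)^N$ of regular zeros of $\Phi(t_0,\cdot)$ leads from $b$ to a point that escapes along $s(t)$. Then $b$ escapes. Indeed, for small $\eta>0$, apply Lemma \ref{lem:stable} to the branch $\Gamma$ with
\[
\tilde H(z,\cdot)=\Phi(t_0+\eta z,\cdot),\qquad p(z)=\Gamma(z)+s(t_0+\eta z)-s(t_0).
\]
This gives a positive branch on $[t_0,t_0+\eta]$ from $b$ to $s(t_0+\eta)$, which we continue by $s$.

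\emph{Step 3: faces.} Write $\Phi=\Phi_0(t,s')+s_1\Phi_1(t,s')$, and let $c\in(0,\infty)^{N-1}$ be a regular zero of $\Phi_0(t_0,\cdot)$. We claim that every zero $(\eta,c')$ of $\Phi(t_0,\cdot)$ with $\eta>0$ that is close enough to $(0,c)$ escapes. By induction, $c$ escapes for $\Phi_0$ with some data $a',d,y'$. Choose $a_1$ so negative that the coefficients of $t^{a_1-d}\Phi_1(t,t^{a'}\cdot)$ tend to zero as $t\to\infty$. Let $y_1$ be the constant $\eta t_0^{-a_1}$. The claim follows from Lemma \ref{lem:stable}, applied to the branch $y'$ with
\[
\tilde H=t^{-d}\Phi_0(t,t^{a'}\cdot)+y_1t^{a_1-d}\Phi_1(t,t^{a'}\cdot),\qquad p=y'+t_0^{-a'}(c'-c).
\]
The same argument applies to any face $\{s_i=0\}$.

\emph{Step 4: reaching a face.} We may assume that $\partial_{s_1}\Phi(t_0,b)\ne0$. Write
\[
\Phi=\alpha+\beta s_1+\gamma s_2+\zeta s_1s_2,
\]
with coefficients depending on $(t,s_3,\dots,s_N)$. Near $b$, the zero set at $t_0$ is a graph over $(s_2,\dots,s_N)$. By Step 2 we may thus perturb $b$ so that each of the four coefficients is either nonzero at $(t_0,b)$ or zero at $t_0$ for all $s$. In the latter case it is zero for all $t$ as well, by admissibility. Now freeze $t=t_0$ and $s_i=b_i$ for $i\ge3$.

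Suppose first that $\alpha\zeta=\beta\gamma$. Then $\Phi=(s_1-b_1)(\beta+\zeta s_2)$. The nonzero number $\beta+\zeta b_2$ has the sign of $\beta$ or of $\zeta$, and after inverting $s_2$ if necessary, it has the sign of $\beta$. Then $\Phi=0$ and $\partial_{s_1}\Phi\ne0$ on the segment $s_1=b_1$, $0\le s_2\le b_2$. By Steps 2 and 3, $b$ escapes.

Suppose next that $\alpha\zeta\ne\beta\gamma$. The identity $\partial_{s_1}\Phi\,\partial_{s_2}\Phi=\beta\gamma-\alpha\zeta+\zeta\Phi$ shows that both partial derivatives are nonzero at every zero in the plane. The zero set is the graph of the M\"obius map $s_1=-(\alpha+\gamma s_2)/(\beta+\zeta s_2)$. Its arc through $(b_1,b_2)$ in $(0,\infty)^2$ is strictly monotone and has two ends on the boundary of $[0,\infty]^2$. If one end is not a corner, an inversion, if needed, turns it into a regular zero on $\{s_1=0\}$ or $\{s_2=0\}$, and Steps 2 and 3 apply.

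Otherwise, by monotonicity, the ends are opposite corners. After an inversion they are $(0,\infty)$ and $(\infty,0)$, which forces $\beta=\gamma=0$. By our choice of $b$, these two coefficients vanish identically. Hence $\Phi=\Psi(t,s_1s_2,s_3,\dots,s_N)$ for an admissible $\Psi$ in $N-1$ variables. Apply the induction hypothesis to $\Psi$, and keep $s_2=b_2$ constant.
\end{proof}

\begin{proposition}\label{prop:section}
Let $\Phi=\sum_Sc_S(t)\prod_{i\in S}(s_i-1)$ be admissible, and let $\nu\ge1$. Suppose that, at $t=1$, each $c_S$ vanishes to order at least $\nu-|S|$, and $c_{\{1\}}$ to order exactly $\nu-1$. Then there are positive rational functions $s_1,\dots,s_N$ with
\[
s_i(1)=1,\qquad\Phi(t,s(t))\equiv0 .
\]
Moreover, let $J\subset(0,\infty)$ be a compact interval with $1$ in its interior, such that $c_{\{1\}}\ne0$ on $J\setminus\{1\}$ and $1-c_\varnothing/c_{\{1\}}>0$ on $J$. Then $s_2,\dots,s_N$ can be taken arbitrarily close to $1$ on $J$.
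\end{proposition}
\begin{proof}
The ratio $c_\varnothing/c_{\{1\}}$ is analytic near $t=1$ and vanishes there, so every sufficiently small $J$ qualifies. On $J$, set $\bar s=(1-c_\varnothing/c_{\{1\}},1,\dots,1)$. This is a positive zero of $\Phi(t,\cdot)$, regular for $t\neq1$. Extend $\bar s$ to $(0,\infty)$ by applying Lemma \ref{lem:escape} to $\Phi$ at the right end of $J$, and to $\Phi(1/t,s)$ at the left end. We obtain exponents $(a^+,d^+)$ at $\infty$ and $(a^-,d^-)$ at $0$. At the corresponding end, $t^{-d^\pm}\Phi(t,t^{a^\pm}\cdot)$ converges, and $t^{-a^\pm}\bar s(t)$ converges to a positive regular zero of the limit.

Let $\omega_i$ be the constant multiple of $t^{a_i^-}(1+t)^{a_i^+-a_i^-}$ with $\omega_i(1)=1$, and let $\Omega=t^{d^-}(1+t)^{d^+-d^-}$. Change variables by
\[
z=\frac{t-1}{t+1}\in[-1,1],\qquad s_i=\omega_i\,(1+zy_i),\qquad H(z,y)=\frac{\Phi(t,s)}{z^\nu\,\Omega}.
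\]
The function $H$ is multi-affine in $y$, with coefficients rational in $z$. They have no poles at $z=\pm1$, by the choice of exponents. They have none at $z=0$, because each $s_i-1$ is divisible by $z$ and $c_S$ vanishes to order at least $\nu-|S|$.

The map $y_i=(\bar s_i/\omega_i-1)/z$ extends continuously to $[-1,1]$, where it satisfies $1+zy_i>0$ and $H(z,y)=0$. These zeros are regular for $z\ne0$ by construction. Near $z=0$, we have $\partial_{y_1}H=z^{1-\nu}\omega_1c_{\{1\}}/\Omega$ along $y$, which has a nonzero limit. Thus $y$ is a branch. Approximate it by Lemma \ref{lem:rational} and set $s_i=\omega_i(1+z\tilde y_i)$. For a close enough approximation, these functions have all the stated properties.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
$(i)$ After scaling, $f$ is integer-valued. Take $\nu$, $h$ and $E_1$ from Lemma \ref{lem:reduce}. Let $E_2,\dots,E_N$ be the splits occurring in $f$ and $h$, and form \eqref{eq:Phi} with $\tilde f=f-h$ in place of $f$. Then $\Phi$ is admissible. The $j$-th derivative of $\tau\mapsto c_S(e^\tau)$ at zero is $\int\tilde f^{\,j}\prod_{i\in S}\one_{E_i}\,d\sigma$. Hence $(a)$ and $(b)$ give the hypotheses of Proposition \ref{prop:section}.

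Write each resulting $s_i$ as a ratio of positive polynomials. Multiply the numerator and the denominator by the same large power of $1+t$, and divide both by their common value at $t=1$. By (P), they become generating functions $p_i^1,p_i^0$ of finitely supported laws. Lemma \ref{lem:realize} gives $g\in\cT_k$ such that $f-(h+g)$ is fair.

$(ii)$ The difference $(f-g)^p-f^p$ is a linear combination of terms $f^jg_{S_1}\cdots g_{S_{p-j}}$ with $j<p\le m$. These are integrable by H\"older's inequality. The product $g_{S_1}\cdots g_{S_{p-j}}$ involves at most $k(m-j)$ features, and $k(m-j)<r_j$ because $k<k_*$. Its integral against $f^j\sigma$ is therefore zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}}\label{app:size}

\begin{proof}
After scaling and shifting, $f$ takes values in $\{0,\dots,L\}$. Choose a $1$-cell $E_1$ in the feature $x_1$ with $\delta_0:=\sigma(E_1)\ge0.99\,\delta$. Let $E_2,\dots,E_N$ be the splits of $f$, so that $N\ge2$. Write $\Phi=s_1B(t,s')-A(t,s')$, and let $A_0,B_0$ be the values of $A,B$ at $s'=\one:=(1,\dots,1)$. Set
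\[
\kappa=\frac{\delta_0}{10L},\qquad\lambda=e^\kappa,\qquad J=[\lambda^{-3},\lambda^3],
\]
and let $\rho$ be the law on $\ZZ$ proportional to $\lambda^{-|l|}$. Its variance is $1/(2\sinh^2(\kappa/2))\le2/\kappa^2$.

\emph{Step 1: the target laws.} Each $c\in\{A_0,B_0\}$ is a polynomial of degree at most $L$ with $\sum_jc_j=\delta_0$ and $\sum_j|c_j|\le2$. Since $e^{3\kappa L}-1\le0.35\,\delta_0$, we have
\begin{equation}\label{eq:margin}
c\ge0.3\,\delta_0\ \text{ on }J,\qquad\rho*c\ge0.3\,\delta_0\,\rho\ \text{ on }\ZZ .
\end{equation}
The law $\rho*c/\delta_0$ has second moment at most $2/\kappa^2+2L^2/\delta_0\le202L^2/\delta_0^2$. We will construct a finitely supported solution that approximates these two laws at $E_1$ and is nearly trivial at the other cells.

\emph{Step 2: modifying a rational solution.} By \eqref{eq:margin}, Proposition \ref{prop:section} applies with $\nu=1$ and this $J$. Take a solution $(u_1,u')$ such that, for $t\in J$, both $A(t,\cdot)$ and $B(t,\cdot)$ are positive on the segment from $\one$ to $u'(t)$. Put $B_*=B(t,u')$ and $A_*=A(t,u')=u_1B_*$. Let $q$ be the product, with multiplicities, of $1-t/\tau$ over the zeros $\tau>\lambda^3$ of $B_*$ and of $1-\tau/t$ over its zeros $0<\tau<\lambda^{-3}$. Then $A_*/q$ and $B_*/q$ are positive rational functions.

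Let $D$ be a positive common denominator of $u_2,\dots,u_N$. For an integer $M$ and $i\ge2$, set
\[
W=\lambda^{-2M}(t^M+t^{-M}),\qquad U=q^2+WD,\qquad U_i=q^2+WDu_i,\qquad s_i=U_i/U .
\]
Then $s'=u'+\theta(\one-u')$ with $\theta=q^2/U\in[0,1]$, so $A(t,s')$ and $B(t,s')$ are positive on $J$. Every positive rational function, and its reciprocal, is bounded by some $C(t+1/t)^C$. Since $\theta\le q^2/(WD)$, it follows that, away from the zeros of $q$,
\[
\Big|\frac{A(t,s')}{A_*}-1\Big|+\Big|\frac{B(t,s')}{B_*}-1\Big|\le\frac{C\,(t+1/t)^C}{W},
\]
with $C$ independent of $M$. Outside $J$ we have $W\ge\max(t,1/t)^{M/3}$, so the right-hand side is below $\frac12$ there for large $M$. Consequently, $q$ divides the numerators of
\[
\hat A=U^{N-1}A(t,s')/q,\qquad\hat B=U^{N-1}B(t,s')/q,
\]
and both quotients are positive Laurent polynomials.

\emph{Step 3: convergence of coefficients.} Work in the Banach algebra of Laurent series with the norm $\|c\|=\sum_j|c_j|\lambda^{|j|}$. By geometric series, $q$ has an inverse there with nonnegative coefficients. Since $\|W\|=2\lambda^{-M}$, as $M\to\infty$ we have
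\[
U,\,U_i\to q^2,\qquad\hat A\to q^{2N-3}A_0,\qquad\hat B\to q^{2N-3}B_0 .
\]
Let $Q$ be a long finite truncation of $q^{-1}$, and put
\[
(c_1^0,c_1^1)=Q^{2N-3}(\hat B,\hat A),\qquad(c_i^0,c_i^1)=Q^2(U,U_i)\quad(i\ge2).
\]
These are positive Laurent polynomials with $c_i^0(1)=c_i^1(1)$ and $\Phi(t,c^1/c^0)\equiv0$. Choosing $Q$ and then $M$, we make the first pair arbitrarily close in norm to $(B_0,A_0)$, and the others to $(1,1)$.

\emph{Step 4: nonnegative coefficients.} Assign the multiplier $\rho$ to the first pair. To the others, assign the mixture $\rho'$ of $\rho$, with a small weight $\eta$, and the point mass at zero. Fix $\eta$ before choosing $Q$ and $M$. For every $c$, we have $|\rho*c|\le\|c\|\rho$ and $|\rho'*c|\le C_\eta\|c\|\rho'$. By \eqref{eq:margin} and Step 3, each $c_i^0$ and $c_i^1$ thus has a strictly positive convolution with its multiplier.

Apply Lemma \ref{lem:truncate}, with the same $K$ for both members of each pair, and normalize. This gives finitely supported laws $p_i^0,p_i^1$ with $p_i^1/p_i^0=c_i^1/c_i^0$. Up to arbitrarily small errors, their second moments are at most $202L^2/\delta_0^2$ for $i=1$, and $2\eta/\kappa^2$ for $i\ge2$. Apply Lemma \ref{lem:realize} and group the terms $g^{(i)}$ by feature. Since $\sqrt{202}/0.99<15$ and $\eta$ is arbitrary, the stated bounds follow.
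\end{proof}

\subsection{Proof of Theorem \ref{thm:decay}}\label{app:decay}

\begin{proof}
Let $d=m-1$, and let $T_d$ be the Chebyshev polynomial, with leading coefficient $\ell_d=\max(1,2^{d-1})$.

For the lower bound, put $R'=R+\sup|f|$, and let $\psi$ be an antiderivative of $T_d(\cdot/R')$. It is $1$-Lipschitz on $[-R',R']$. For $g\in\cT_k$ with $|g|\le R$, Theorem \ref{thm:main}$(ii)$ gives
\[
\Bias_{W_1}(f-g|X,G)\ge\Big|\int\psi(f-g)\,d\sigma\Big|=\frac{\ell_d\,|\Delta_m(f)|}{m\,(R')^{d}} .
\]

For the upper bound, note that the moments of $f_\#\sigma$ of order less than $m$ vanish. Hence $f_\#\sigma=\gamma^{(m)}$ for a bounded, compactly supported function $\gamma$ with $|\int\gamma|=|\Delta_m(f)|/m!$. Let $\phi$ be a smooth probability density supported in $[-1,1]$, and add to $f(X)$ an independent noise with density $\phi_R=\phi(\cdot/R)/R$. The two CDFs then differ by $\gamma*\phi_R^{(d)}$, and
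\[
\|\gamma*\phi_R^{(d)}\|_{L^1}=\frac{|\Delta_m(f)|}{m!}\,\|\phi^{(d)}\|_{L^1}R^{-d}+O(R^{-d-1}).
\]
Rounding the noise to a fine finite grid in $[-R,R]$ changes the bias arbitrarily little. By Lemma \ref{lem:seed}, the rounded noise can be realized by a step function of $x_1$.

It remains to bring $\|\phi^{(d)}\|_{L^1}$ down to $d!\,\ell_d+\eps$ for any $\eps>0$. For $d=0$, every density works. For $d\ge1$, let $\sum_iw_i\psi(z_i)$ be the divided difference of $\psi$ at $z_i=\cos(i\pi/d)$, $0\le i\le d$. The weights have signs $(-1)^i$, so taking $\psi=T_d$ gives $\sum_i|w_i|=\ell_d$. By the Hermite--Genocchi formula, the divided difference equals $\frac1{d!}\int\psi^{(d)}d\pi$ for a probability measure $\pi$ on $[-1,1]$ that does not depend on $\psi$. The distributional derivative $\pi^{(d)}$ therefore has total variation $d!\,\ell_d$. Mollifying $\pi$ and contracting it slightly gives the required $\phi$.
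\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

\begin{proof}
Take $\nu$, $h$ and $E=E_1$ from Lemma \ref{lem:reduce}. Let $\beta_1$ and $\beta_0$ be the images under $f-h$ of the restrictions of $\sigma$ to $E$ and $E^c$. Their moments of order less than $\nu-1$ vanish, and their moments of order $\nu-1$ are opposite and nonzero. Integrating $\nu-1$ times gives
\[
\beta_1=c\,\gamma_1^{(\nu-1)},\qquad\beta_0=-c\,\gamma_0^{(\nu-1)},
\]
where $c\ne0$, and $\gamma_0,\gamma_1$ are signed measures of total mass one supported in some interval $[-a,a]$. Let $\rho(z)=\frac\kappa2e^{-\kappa|z|}$. For small $\kappa$,
\[
\rho*\gamma_i\ge\big(1-|\gamma_i|(\RR)\,(e^{\kappa a}-1)\big)\rho>0,
\]
so $\rho*\gamma_i$ is a probability density with exponential tails. Give $\xi^1$ the density $\rho*\gamma_0$, and give $\xi^0$ the density $\rho*\gamma_1$. The laws of the corrected score in the two groups then differ by
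\[
\beta_1*\rho*\gamma_0+\beta_0*\rho*\gamma_1=c\,\big(\gamma_1*\rho*\gamma_0-\gamma_0*\rho*\gamma_1\big)^{(\nu-1)}=0.\qedhere
\]
\end{proof}

\end{document}
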